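# An elementary proof and a correction of the sample quantile guarantee for separable chance constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **Vinod and Di Cairano approximate a program with $N$ separable chance constraints by quantiles of $M$ i.i.d. samples. They state that, once $M$ reaches an explicit threshold, feasibility and a suboptimality bound hold with probability $1-\beta$. We give a short, self-contained argument in which one derivative, a telescoping sum, and the Cauchy–Schwarz inequality replace the Dvoretzky–Kiefer–Wolfowitz inequality. With their sample size and tightening unchanged, we prove the feasibility guarantee for every $\beta\in(0,1)$. We prove the complete guarantee when $\beta/N\le 1/41$, and also when $\beta/N\le1/2$ and $M\ge55$. Some restriction is unavoidable: the original proof drops a factor of two, and we give counterexamples to the unrestricted statement. For every $\beta$, the complete guarantee holds with probability at least $1-2\beta$. No continuity assumption is needed.**

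## I. Introduction

A chance constrained program asks for a decision that satisfies uncertain constraints with prescribed probabilities. When a constraint is *separable*, i.e., a function of the decision plus a function of the uncertainty, the distribution enters through a single quantile. Vinod and Di Cairano [1] replace this quantile by a slightly higher sample quantile to obtain a safe decision, and by a slightly lower one to bound its suboptimality. Their main theorem [1, Thm. 1] asserts that both steps succeed with probability $1-\beta$. We give *an elementary proof of a corrected form of this theorem, which keeps the original constants under mild conditions on the parameters*.

The known routes to such a guarantee fall into two groups: *uniform* arguments and *pointwise* arguments.

Uniform arguments control the whole sample distribution function. The proof sketched in [1] uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [2] with Massart's sharp constant [3]. The short proof of that inequality by Reeve [4] still needs a reverse martingale, a maximal inequality, and a minimax lemma. Moreover, with the parameters of [1], this route gives the probability $1-2\beta$, not $1-\beta$.

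Pointwise arguments count the samples on either side of the true quantile. This idea goes back at least to Thompson [5], and Serfling [6, Sec. 2.3.2] combines it with the binomial tail bound of Okamoto and Hoeffding [7], [8]. Related counting arguments appear in sample-based optimization [9], [10]. This is the simplest earlier route that we know, and we adopt its reduction. It also stops at $1-2\beta$, since each constraint contributes two tails, each bounded by $\beta/N$. Sharper binomial bounds are available, see [11] and its references, at the price of Stirling-type estimates and a longer analysis.

Our main contribution is a proof that takes no concentration inequality as input and recovers the missing factor of two. A single monotonicity lemma gives the probability $1-2\beta$ for all $\beta$. A second use of the same lemma gives $1-\beta$ when $\beta/N\le1/41$, or when $\beta/N\le 1/2$ and $M\ge55$. In particular, with at least two constraints and $55$ samples, [1, Thm. 1] holds as printed for every $\beta\in(0,1)$. We do not prove the printed statement for all parameters, because it is false in that generality (Section III-D).

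## II. Preliminaries & Problem statement

We write $\mathbb N_{[a,b]}$ for the integers from $a$ to $b$, use bold letters for random quantities, and set $0^0=1$.

### A. Quantiles and binomial probabilities

Let $\boldsymbol x$ be a real random variable and $\delta\in(0,1)$. Its distribution function is nondecreasing and right-continuous, with limits $0$ and $1$. Hence

$$\{x\in\mathbb R:\mathbb P\{\boldsymbol x\le x\}\ge\delta\}=[Q_{\boldsymbol x}(\delta),\infty) \tag{1}$$

for a real number $Q_{\boldsymbol x}(\delta)$, the *quantile*. Evaluating the distribution function at this point, and taking its left limit there, gives

$$\mathbb P\{\boldsymbol x>Q_{\boldsymbol x}(\delta)\}\le1-\delta,\qquad \mathbb P\{\boldsymbol x<Q_{\boldsymbol x}(\delta)\}\le\delta. \tag{2}$$

Given $M$ samples of $\boldsymbol x$ and $p\in(0,1]$, the *sample quantile* $\hat Q^M_{\boldsymbol x}(p)$ is the $\lceil Mp\rceil$-th smallest sample. We set $\hat Q^M_{\boldsymbol x}(0)=-\infty$. These definitions agree with those of [1].

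We denote the binomial probabilities by $b_j(u)=\binom Mj u^j(1-u)^{M-j}$, with $b_{M+1}=0$. The following form of the binary Pinsker inequality compares them at two values of $u$ (see Appendix for the proof).

**Lemma 1.** *For $0<p\le q\le1$ and any real $r\in[Mq,M]$,*

$$p^r(1-p)^{M-r}\le e^{-2M(q-p)^2}\,q^r(1-q)^{M-r}.$$

### B. Problem statement

The program studied in [1] is

$$\begin{aligned}&\text{minimize}&&f_0(z)\\&\text{subject to}&&z\in\mathcal Z,\\&\forall i\in\mathbb N_{[1,N]},&&\mathbb P\{f_i(z)+g_i(\boldsymbol w)\le0\}\ge\delta_i,\end{aligned}\tag{3}$$

where $\mathcal Z\subseteq\mathbb R^{n_z}$, $\delta_i\in(0,1)$, all functions are real-valued, and each $g_i$ is measurable. We write $\boldsymbol g_i=g_i(\boldsymbol w)$, and let $\mathscr C$ be the set of $z$ that satisfy the $N$ chance constraints.

Fix a probability of unreliability $\beta\in(0,1)$, and draw $M\ge M_{\min}$ i.i.d. samples of $\boldsymbol w$. The sample threshold and the tightening prescribed in [1] are

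$$M_{\min}=\frac{\ln(N/\beta)}{2\big(\min_i\min\{\delta_i,1-\delta_i\}\big)^2},\qquad \varepsilon=\sqrt{\frac{\ln(N/\beta)}{2M}}. \tag{4}$$

Thus $e^{-2M\varepsilon^2}=\beta/N$, and $M\ge M_{\min}$ means that $\varepsilon\le\min\{\delta_i,1-\delta_i\}$ for all $i$. In particular, $\varepsilon\le1/2$. Define

$$\begin{aligned}\mathscr C^{\rm inner}&=\{z:f_i(z)+\hat Q^M_{\boldsymbol g_i}(\delta_i+\varepsilon)\le0,\ \forall i\in\mathbb N_{[1,N]}\},\\ \mathscr C^{\rm outer}&=\{z:f_i(z)+\hat Q^M_{\boldsymbol g_i}(\delta_i-\varepsilon)\le0,\ \forall i\in\mathbb N_{[1,N]}\}.\end{aligned}$$

The program (Safe-Approx) minimizes $f_0$ over $\mathcal Z\cap\mathscr C^{\rm inner}$, and (Unsafe-Approx) minimizes $f_0$ over $\mathcal Z\cap\mathscr C^{\rm outer}$. Let $f^*$ and $\kappa_M$ be the optimal values (infima) of (3) and (Unsafe-Approx), respectively.

**Problem 1.** *Keeping the parameters* (4)*, bound from first principles the probability that* (Safe-Approx) *admits a point infeasible for* (3) *or that $\kappa_M$ exceeds $f^*$. Give conditions under which this probability is at most $\beta$.*

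**Remark 1.** *In [1], the constraint functions $f_i$ and the distribution functions of $\boldsymbol g_i$ are assumed continuous. We use neither assumption.*

## III. An elementary analysis of sample quantile-based programming

We solve Problem 1 in three steps. We bound a binomial tail, apply the bound on either side of each true quantile, and read off the guarantee from the resulting set inclusions. We then show why the original statement needs a restriction.

### A. A binomial tail bound

**Proposition 1.** *Let $p\in(0,1)$ and $0<\varepsilon\le1-p$. If $\boldsymbol S$ is binomial with $M$ trials and success probability at most $p$, then*

$$\mathbb P\{\boldsymbol S\ge M(p+\varepsilon)\}\le\gamma\,e^{-2M\varepsilon^2},\qquad \gamma\triangleq\min\left\{1,\frac{e^{2\varepsilon}}{4\varepsilon\sqrt M}\right\}. \tag{5}$$

The first entry of the minimum is the bound of [7], [8], and follows from Lemma 1 with integer $r$. The second follows from Lemma 1 with half-integer $r$ (see Appendix for the proof).

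### B. Inner- and outer-approximations of the chance constraints

In the rest of this section, $\varepsilon$ is given by (4), so that

$$2\gamma=\min\left\{2,\frac{e^{2\varepsilon}}{\sqrt{2\ln(N/\beta)}}\right\}. \tag{6}$$

**Proposition 2.** *For $\beta\in(0,1)$ and $M\ge M_{\min}$, each of the inclusions $\mathscr C^{\rm inner}\subseteq\mathscr C$ and $\mathscr C\subseteq\mathscr C^{\rm outer}$ holds with probability at least $1-\gamma\beta$.*

An inclusion can fail only if too many samples fall on one side of a true quantile (see Appendix for the proof).

### C. Feasibility and suboptimality guarantees for (3)

**Theorem 1.** *Let $\beta\in(0,1)$ and $M\ge M_{\min}$, and consider the following statements.*

*a) Every feasible solution of* (Safe-Approx) *is feasible for* (3).

*b) Every feasible solution $z^\dagger$ of* (Safe-Approx) *satisfies $\kappa_M\le f^*\le f_0(z^\dagger)$.*

*Statement a) holds with probability at least $1-\beta$. The two statements hold together with probability at least $1-2\gamma\beta\ge1-2\beta$. They hold together with probability at least $1-\beta$ if*

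$$\beta/N\le1/41,\qquad\text{or}\qquad\beta/N\le1/2\ \text{ and }\ M\ge55. \tag{7}$$

When the optimal values are finite, b) is the suboptimality bound $0\le f_0(z^\dagger)-f^*\le f_0(z^\dagger)-\kappa_M$ of [1, Eq. (12)]. The proof of Theorem 1 is in the Appendix.

**Remark 2.** (A VERSION FOR ALL PARAMETERS) *Replace $\ln(N/\beta)$ by $\ln(2N/\beta)$ in both parts of* (4)*. Theorem 1, applied with $\beta/2$, then gives a) and b) together with probability at least $1-\beta$ for every $\beta\in(0,1)$.*

### D. Discussion

*1) Can condition* (7) *be dropped?:* No. The appendix of [1] evaluates the DKW bound $2e^{-2M\varepsilon^2}$ as $\beta/N$, whereas it equals $2\beta/N$. This affects the statement as well as the proof.

Let $\boldsymbol w$ be uniform on $[0,1]$, and minimize $z\in[0,1]$ subject to $\mathbb P\{\boldsymbol w-z\le0\}\ge1/2$. This program meets all the assumptions of [1], with $N=1$ and $f^*=1/2$. For $\varepsilon<1/2$, we have $M\ge M_{\min}$, and b) is equivalent to

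$$\hat Q^M_{\boldsymbol w}(1/2-\varepsilon)\le1/2\le\hat Q^M_{\boldsymbol w}(1/2+\varepsilon). \tag{8}$$

- Take $M=3$ and $\beta=0.23$, so that $\varepsilon\approx0.495$. The sample quantiles in (8) are the smallest and the largest sample. Hence b) holds with probability $3/4<1-\beta$.
- Take any odd $M$ and any $\beta\in(e^{-1/(2M)},1)$, so that $M\varepsilon<1/2$. Both sample quantiles equal the sample median. Hence b) holds with probability zero.

By the first example, the constant $1/41$ cannot be raised to $0.23$. By the second, no lower bound on $M$ that is independent of $\beta$ suffices on its own. We do not claim that the constants in (7) are optimal.

*2) Comparison with the uniform argument:* The event used in [1] fails too often to give the probability $1-\beta$, however well its probability is estimated. Take $N=1$ and a continuous distribution. By Kolmogorov's limit theorem [6, Sec. 2.1], the probability that the sample and true distribution functions differ somewhere by more than $\varepsilon$ tends, as $M\to\infty$, to

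$$2\sum_{j\ge1}(-1)^{j-1}\beta^{j^2}\ge2\beta-2\beta^4.$$

This exceeds $\beta$ for all $\beta\le1/2$. Our proofs do not use this observation.

*3) Comparison with earlier pointwise arguments:* The counting step in Proposition 2 is classical [5], [6]. The first half of the proof of Proposition 1 is the likelihood ratio proof of Chernoff's bound, see Chen [12] and Mulzer [13, Sec. 3.4]. Lemma 1 merges its two steps, the monotonicity of the ratio and the passage from relative entropy to $2\varepsilon^2$, into one derivative.

In the second half, the telescoping identity is de Moivre's, and its use in bounding a tail by its leading term is also known, see Diaconis and Zabell [14]. Pelekis and Ramon [15] use the mean absolute deviation to bound binomial tails from below. The step that we have not seen elsewhere is to divide de Moivre's expression by the standard deviation. The quotient is bounded by Cauchy–Schwarz and has exactly the form treated in Lemma 1, so no binomial coefficient has to be estimated.

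## IV. Application: Motion planning with stochastic obstacles

The motion planning example in [1, Sec. IV] has $N=600$, $\delta_i=0.95$, $\beta=10^{-8}$, and $M=10^4$. Then $\varepsilon\approx0.0352\le0.05$, so $M\ge M_{\min}$, and (6) gives $2\gamma\approx0.152$.

By Theorem 1, the feasibility of the plan and its suboptimality bound hold together except with probability at most $1.6\times10^{-9}$. The DKW argument bounds this probability only by $2\times10^{-8}$. The reliability claimed for this example in [1] is therefore valid, with no change to the computation.

## V. Conclusion and Future Work

We derived the guarantees of sample quantile-based programming from one monotonicity lemma, used twice. With the original parameters, feasibility holds with probability at least $1-\beta$, and the complete guarantee holds with probability at least $1-2\beta$. The latter improves to $1-\beta$ under (7), but not in general. We leave open the exact set of triples $(N,M,\beta)$ for which this improvement holds.

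## Appendix

*1) Proof of Lemma 1:* For $p<u<q$, since $r\ge Mq$ and $u(1-u)\le1/4$,

$$\frac{d}{du}\ln\!\Big(u^r(1-u)^{M-r}e^{2M(q-u)^2}\Big)=\frac{r-Mu}{u(1-u)}-4M(q-u)\ge0.$$

The function inside the logarithm is continuous on $[p,q]$, so its value at $p$ is at most its value at $q$. ∎

*2) Proof of Proposition 1:* Raising the success probability can only increase an upper tail, so we may assume that it equals $p$. Let $k=\lceil M(p+\varepsilon)\rceil\in\mathbb N_{[1,M]}$. Lemma 1, with $q=p+\varepsilon$ and $r=j$, gives

$$\mathbb P\{\boldsymbol S\ge k\}=\sum_{j=k}^Mb_j(p)\le e^{-2M\varepsilon^2}\sum_{j=k}^Mb_j(p+\varepsilon)\le e^{-2M\varepsilon^2}.$$

This proves (5) when $\gamma=1$.

Suppose that $\gamma<1$. Then $16M\varepsilon^2>e^{4\varepsilon}\ge4e\varepsilon$, so $M\varepsilon>1/2$. Hence $q=p+\varepsilon-\frac1{2M}$ lies in $(p,1)$, and $r=k-\frac12$ lies in $[Mq,M]$.

For $u\in(0,1)$, the identity $(j-Mu)b_j(u)=(1-u)\big(jb_j(u)-(j+1)b_{j+1}(u)\big)$ telescopes to

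$$\sum_{j=k}^M(j-Mu)b_j(u)=\sqrt{u(1-u)}\;G(u),\qquad G(u)\triangleq k\binom Mk u^r(1-u)^{M-r}. \tag{9}$$

Let $\boldsymbol Y$ be a binomial variable with parameters $(M,u)$, minus its mean. By Cauchy–Schwarz, the sum in (9) is at most

$$\mathbb E\max\{\boldsymbol Y,0\}=\tfrac12\mathbb E|\boldsymbol Y|\le\tfrac12\sqrt{Mu(1-u)}.$$

Thus $G\le\sqrt M/2$ on $(0,1)$. Now use (9) at $u=p$, where every factor $j-Mp$ is at least $M\varepsilon$, and then apply Lemma 1:

$$M\varepsilon\,\mathbb P\{\boldsymbol S\ge k\}\le\tfrac12G(p)\le\tfrac12e^{-2M(q-p)^2}G(q)\le\tfrac{\sqrt M}4\,e^{-2M(q-p)^2}.$$

Since $2M(q-p)^2\ge2M\varepsilon^2-2\varepsilon$, dividing by $M\varepsilon$ gives (5). ∎

*3) Proof of Proposition 2:* Put $Q_i=Q_{\boldsymbol g_i}(\delta_i)$. By (1), the $i$-th chance constraint is equivalent to $f_i(z)+Q_i\le0$.

If $\mathscr C^{\rm inner}\not\subseteq\mathscr C$, then $\hat Q^M_{\boldsymbol g_i}(\delta_i+\varepsilon)<Q_i$ for some $i$. In that case, at least $M(\delta_i+\varepsilon)$ samples of $\boldsymbol g_i$ lie strictly below $Q_i$.

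If $\mathscr C\not\subseteq\mathscr C^{\rm outer}$, then $\hat Q^M_{\boldsymbol g_i}(\delta_i-\varepsilon)>Q_i$ for some $i$. In that case, at least $M(1-\delta_i+\varepsilon)$ samples of $\boldsymbol g_i$ lie strictly above $Q_i$.

By (2), these two counts are binomial with success probabilities at most $\delta_i$ and $1-\delta_i$, respectively. For fixed $i$, Proposition 1 bounds the probability of each event by $\gamma\beta/N$. Summing over $i$ completes the proof. ∎

*4) Proof of Theorem 1:* The inclusion $\mathscr C^{\rm inner}\subseteq\mathscr C$ gives a), and hence $f^*\le f_0(z^\dagger)$. The inclusion $\mathscr C\subseteq\mathscr C^{\rm outer}$ gives $\kappa_M\le f^*$. By Proposition 2, the first inclusion holds with probability at least $1-\gamma\beta\ge1-\beta$, and both hold with probability at least $1-2\gamma\beta$.

It remains to check that (7) implies $2\gamma\le1$. Let $s=\sqrt{2\ln(N/\beta)}=2\varepsilon\sqrt M\le\sqrt M$. By (6), $2\gamma\le e^{s/\sqrt M}/s$, and this expression decreases in $s$ on $(0,\sqrt M]$.

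- If $\beta/N\le1/41$, then $s\ge\sqrt{2\ln41}>e$, so $2\gamma\le e/s<1$.
- If $\beta/N\le1/2$ and $M\ge55$, then $s\ge\sqrt{2\ln2}>1.177$, so $2\gamma\le e^{1.177/\sqrt{55}}/1.177<1.173/1.177<1$. ∎
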